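\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[english]{babel}
\usepackage{a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fp}{\hfill$\square$\medskip}

\title{Hidden finite-dimensional representations\\ for scalar diffusions with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the solution of a scalar stochastic delay differential equation has the law of a smooth function of a finite-dimensional diffusion. The diffusion must have smooth coefficients, but these may depend on time and grow arbitrarily, and its initial state may be random. We first prove that, on a bounded interval, a real continuous semimartingale with unit volatility and fixed starting point has such a representation if and only if its law has a lower semicontinuous density with respect to Wiener measure. We then treat equations with smooth Lipschitz coefficients, nondegenerate noise and kernels of bounded variation, under boundedness assumptions. They are representable on all bounded intervals if and only if the kernel in the volatility is an exponential polynomial, \emph{whatever the kernel in the drift}. For unit volatility and bounded delay, stationary solutions have stationary autonomous representations, even when they are Gaussian with nonrational spectrum. With unit volatility, a point delay in the drift rules out every representation beyond the delay time, and for linear equations we find the exact condition on the delay measure. Finally, in our class of equations, representations which preserve the values of optimal stopping problems exist only when both kernels are exponential polynomials.
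\end{abstract}

\section{Introduction}

This paper is concerned with the scalar equation with distributed delay
\begin{equation}\label{sdde}
dS_t=b\Big(S_t,\int_0^\infty\alpha(u)S_{t-u}\,du\Big)dt+\sigma\Big(S_t,\int_0^\infty\beta(u)S_{t-u}\,du\Big)dW_t .
\end{equation}
Its natural state is the whole past of $S$. Federico and Tankov \cite{FT} showed that, when $\alpha$ and $\beta$ are exponential polynomials, finitely many linear functionals of the past form a Markov diffusion together with $S$. For other kernels they construct approximations. Their condition is a sufficient one, and it concerns linear states. This leaves open whether some other finite-dimensional diffusion reproduces $S$ exactly.

We say that $S$ has a \emph{representation} if it has the law of $(g(t,X_t))$, where $g$ is smooth and $X$ solves a finite-dimensional SDE with smooth coefficients. The state $X$ may be hidden, in the sense that it need not be a functional of the past of $S$. Our first result describes all the processes with unit volatility which can be obtained in this way on a bounded interval: they are those whose law has a density with respect to Wiener measure which is \emph{lower semicontinuous in the uniform norm} (Theorem \ref{main}). No rank condition appears.

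For delay equations, this draws the line between finite and infinite dimension in an unexpected place. Let $\sigma\equiv1$. For every integrable kernel $\alpha$ of bounded variation, including the ordinary moving average, the solution of \eqref{sdde} on $[0,T]$ is in law the first coordinate of a planar Brownian motion with a smooth gradient drift. If the moving average is replaced by $S_{t-\delta}$ with $\delta<T$, there is no representation in any dimension. For the drift $\lambda\int_0^t u^{-\gamma}e^{-u}S_{t-u}du$ with $0<\gamma<1$, the answer depends on the sign of $\lambda$. Memory in the volatility, on the other hand, can never be hidden. Memory in the drift cannot be hidden either if $W$ has to remain a Brownian motion in the filtration of $X$, which is what optimal stopping requires. In that case the condition of \cite{FT} is necessary, and their linear state has the least dimension among all smooth nonlinear ones.

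The positive results are existence theorems for uncontrolled equations, and we do not propose them as numerical methods. Our states start from a random point which carries information on the future of $S$. Their coefficients and initial laws obey no growth bounds, and Theorem \ref{tame} shows that some feature of this kind is unavoidable.

The reduction of hereditary equations with exponential-polynomial kernels is classical in the deterministic case \cite{Fargue}. For stochastic control with delay, finite-dimensional special cases were found in \cite{EOS,LR}. The question we study is an instance of the weak stochastic realization problem, surveyed in \cite{vS}. Its linear Gaussian theory is complete: a stationary Gaussian process of the kind considered here is the output of a finite-dimensional linear system exactly when its spectral density is rational \cite{Doob,LP}. The nonlinear theory of \cite{Hijab,VR} starts from a given driving noise and leads to rank conditions. Mimicking theorems \cite{BS} give a Markov process with prescribed marginals at each fixed time, rather than a prescribed law on paths.

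The work closest to Theorem \ref{main} belongs to robust filtering. Clark \cite{Clark}, and Davis and Spathopoulos \cite{DS} for correlated noise and scalar observations, proved under global assumptions on the coefficients that filtering functionals are continuous in the observed path; see \cite{CDFO} for the history and the multidimensional case. The necessity part of Theorem \ref{main} is a localized form of their argument, based on the transformation of Doss and Sussmann \cite{Doss,Suss}. To our knowledge the converse, and its consequences for delay equations, are new. We borrow two further ideas. Bounding the rank of a map from past to future by the dimension of the state is standard in realization theory \cite{Jak} (see \cite{Em} for a recent use). The auxiliary labels of Section \ref{stat.sec} are in the spirit of Edwards and Sokal \cite{ES}.

The paper is organized as follows. Section \ref{defs.sec} contains the assumptions and definitions. Section \ref{gen.sec} proves the general characterization. Section \ref{delay.sec} classifies the equations \eqref{sdde} and constructs stationary representations. Section \ref{obs.sec} deals with point delays, general linear delays and growth conditions. Section \ref{app.sec} draws the consequences for optimal stopping and control.

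\section{The delay equation and its representations}\label{defs.sec}

Equation \eqref{sdde} is completed by a deterministic initial condition: $S_0=s_0$, and $S_t=s_1(t)$ for $t<0$, where $s_1$ is bounded and measurable. For $\kappa\in L^1(\R^+)$ we write
$$A^\kappa_t=\int_0^\infty\kappa(u)S_{t-u}\,du .$$
The word smooth always means $C^\infty$. Whenever we refer to \eqref{sdde}, the following holds.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[]
\item $\alpha$ and $\beta$ are integrable and of bounded variation on $\R^+$;
\item $b$ is smooth with bounded gradient;
\item $\sigma$ is smooth, bounded together with all its derivatives, and $\inf\sigma>0$;
\item either $\sigma$ is constant or $b$ is bounded.
\end{enumerate}
\end{assumption}

\noindent
A kernel which plays no role is set to zero: $\alpha=0$ if $\partial_2b\equiv0$, and $\beta=0$ if $\partial_2\sigma\equiv0$.

Let $\Omega_T=\{x\in C([0,T]):x(0)=s_0\}$, with the uniform norm, and let $\WW$ be the Wiener measure on it. Equation \eqref{sdde} has a unique strong solution, and its law charges every nonempty open subset of $\Omega_T$. Indeed, given a smooth $x\in\Omega_T$, an equivalent change of measure turns $S-x$ into a martingale with bounded volatility, which stays small with positive probability.

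For kernels $\kappa_1,\dots,\kappa_m$, let $\ord(\kappa_1,\dots,\kappa_m)$ be the least degree of a nonzero polynomial $p$ such that $p(d/du)\kappa_i=0$ on $(0,\infty)$ for all $i$, in the sense of distributions. It is finite exactly when all the $\kappa_i$ are exponential polynomials, and $\ord(0)=0$.

Let us recall the construction of \cite{FT}. If integrable kernels have order $d<\infty$, their translates span a space of dimension $d$, with a basis $v=(v_1,\dots,v_d)$ satisfying $v'=Mv$ for some matrix $M$. Each $A^{\kappa_i}_t$ is then a linear function of $R_t=(A_t^{v_1},\dots,A_t^{v_d})$, and
\begin{equation}\label{lift}
dR_t=(MR_t+v(0)S_t)\,dt .
\end{equation}

\begin{definition}\label{rep}
A \emph{representation} of dimension $n$ of a real continuous process $S$ on $[0,T]$ consists of smooth functions $a,\Sigma,g$ on $[0,T]\times\R^n$ and of an $\R^n$-valued solution on $[0,T]$ of
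$$dX_t=a(t,X_t)\,dt+\Sigma(t,X_t)\,dB_t ,$$
such that $(g(t,X_t))_{t\le T}$ has the law of $S$. Here $B$ is a Brownian motion of any finite dimension, and the law of $X_0$ is arbitrary.
\end{definition}

Given a representation, we identify $S_t$ with $g(t,X_t)$. By It\^o's formula,
\begin{equation}\label{he}
dS_t=h(t,X_t)\,dt+e(t,X_t)\cdot dB_t ,
\end{equation}
where $h$ and $e=\Sigma^{\top}\nabla g$ are smooth.

\begin{definition}
A representation of the solution of \eqref{sdde} is \emph{non-anticipative} if the process $W$, recovered from $S$ through \eqref{sdde}, is a Brownian motion in the filtration of $X$. Equivalently, $h(t,X_t)=b(S_t,A^\alpha_t)$ for all $t$, almost surely.
\end{definition}

When $\ord(\alpha,\beta)<\infty$, the process $(S,R)$ is a non-anticipative representation of dimension $\ord(\alpha,\beta)+1$.

\section{Representation of processes with unit volatility}\label{gen.sec}

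\subsection{Preliminaries}

A \emph{tube} is a nonempty set of the form $\{x\in\Omega_T: l<x<r\text{ on }[0,T]\}$, with $l$ and $r$ smooth.

\begin{lemma}\label{tubes}
Let $\rho:\Omega_T\to[0,\infty]$ be lower semicontinuous. There are countably many tubes $\mathcal T_k$ and constants $c_k\ge0$ such that $\rho=\sum_kc_k\mathbf 1_{\mathcal T_k}$ $\WW$-almost everywhere.
\end{lemma}

\pf
The function $\rho$ is an increasing limit of bounded continuous nonnegative functions, hence the sum of a series of such functions. If $f$ is one of them and $\lambda>0$, binary expansion gives
$$f=\sum_{j\in\mathbb Z}\lambda2^{-j}\,\mathbf 1\{\lfloor2^jf/\lambda\rfloor\text{ is odd}\}.$$
For all but countably many $\lambda$, each set in this sum differs from an open set by a null set. So it suffices to show that an open set $O$ is, up to a null set, a countable disjoint union of tubes.

Call a tube regular if it differs from the closed tube $\{l\le x\le r\}$ by a null set. Replacing $(l,r)$ by $(l+\eta,r-\eta)$, we see that every tube is an increasing union of regular ones. Hence $O=\bigcup_j\mathcal T_j$ with $\mathcal T_j$ regular. Up to a null set, $O$ is the disjoint union of the sets obtained by removing from $\mathcal T_j$ the closed tubes of smaller index.

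Enumerate the rationals of $(0,T]$ as $t_1,t_2,\dots$ Up to a null set, the complement of a closed tube is the disjoint union, over $m$, of the sets
$$\{l(t_i)<x(t_i)<r(t_i)\text{ for }i<m,\ \ x(t_m)>r(t_m)\}$$
and of the analogous sets with $x(t_m)<l(t_m)$. Therefore $O$ is, up to a null set, a countable disjoint union of nonempty sets of the form
$$\{l<x<r\}\cap\{x(t_i)\in(l_i,r_i),\ i\le m\},\qquad l(t_i)\le l_i<r_i\le r(t_i).$$
Such a set is an increasing union of tubes. To see this, replace $l(t)$ by $l(t)+\sum_i(l_i-l(t_i))\chi(n(t-t_i))$, where $\chi\in C_c^\infty(\R)$ is nonincreasing in $|t|$ and $\chi(0)=1$; do likewise for $r$, and let $n\to\infty$.

It follows that $O$ contains finitely many disjoint regular tubes which carry at least half of its measure. We remove the corresponding closed tubes and repeat the argument with the remaining open set.
\fp

\subsection{The characterization}

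\begin{theorem}\label{main}
Let $S$ be a real continuous semimartingale on $[0,T]$ with $S_0=s_0$ and $\langle S\rangle_t=t$. The following are equivalent.
\begin{itemize}
\item[(a)] $S$ has a representation.
\item[(b)] The law of $S$ is absolutely continuous with respect to $\WW$, and its density has a lower semicontinuous version $\rho:\Omega_T\to[0,\infty]$.
\item[(c)] $S$ has a representation of dimension two.
\end{itemize}
\end{theorem}

\pf
(a)$\Rightarrow$(b). Extend the coefficients smoothly to all real $t$ and include time in the state. By \eqref{he}, $|e(X_t)|=1$ for all $t$, so $X$ stays in the open set $D=\{e\ne0\}$. On $D$ put $\nu=e/|e|$ and $\Pi=I-\nu\nu^\top$. Let $B^0$ be an independent scalar Brownian motion, and set
$$dw=\nu\cdot dB,\qquad dB'=\Pi\,dB+\nu\,dB^0 .$$
By L\'evy's theorem $(w,B')$ is a standard Brownian motion. Moreover $dB=\nu\,dw+\Pi\,dB'$ and $dS=h\,dt+dw$. Thus $X$ solves the first of the equations
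\begin{equation}\label{Z}
dX=(a-h\Sigma\nu)\,dt+\Sigma\nu\,dS+\Sigma\Pi\,dB',\qquad d\Lambda=h\,dS-\tfrac12h^2dt,\quad\Lambda_0=0 ,
\end{equation}
and we let the second define $\Lambda$. The coefficients of this system for $Z=(X,\Lambda)$ are smooth on $D\times\R$. Exhaust this set by an increasing sequence of relatively compact open sets $O_j$, and let $E_j$ be the event that $Z$ stays in $O_j$ on $[0,T]$.

Under a new probability $\Q$, let $(S-s_0,B')$ be a Brownian motion independent of $X_0$, let $X_0$ keep its law, and let $Z$ be the maximal solution of \eqref{Z}. Girsanov's theorem up to the exit time from $O_j$, together with pathwise uniqueness, gives
$$\E_\PP[f(S)\mathbf 1_{E_j}]=\E_\Q[f(S)e^{\Lambda_T}\mathbf 1_{E_j}]$$
for every Borel $f\ge0$. Since $\PP(E_j)\uparrow1$, the law of $S$ has density $\sup_j\rho_j$, where $\rho_j(x)=\E_\Q[e^{\Lambda_T}\mathbf 1_{E_j}\,|\,S=x]$. It remains to find a lower semicontinuous version of each $\rho_j$.

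Write \eqref{Z} in Stratonovich form and multiply its vector fields by a function in $C_c^\infty(D\times\R)$ equal to one near $\overline{O_j}$. This does not change $\rho_j$. Let $(\phi_s)_{s\in\R}$ be the flow of the vector field which multiplies $\circ\,dS$, and put $U_t=\phi_{s_0-S_t}(Z_t)$. The chain rule removes the term in $dS$. Since $\langle S,B'\rangle=0$, we obtain an It\^o equation
$$dU_t=\tilde a(S_t,U_t)\,dt+\tilde\Sigma(S_t,U_t)\,dB'_t,\qquad U_0=Z_0,$$
whose coefficients are smooth and vanish when $U_t$ is outside a fixed compact set.

For $x\in\Omega_T$, let $U^x$ solve this equation with $x$ in place of $S$, and let $Z^x_t=\phi_{x(t)-s_0}(U^x_t)$. By independence, the law of $Z^x$ is a conditional law of $Z$ given $S=x$. By Gronwall's inequality, $Z^{x_k}\to Z^x$ uniformly in probability when $x_k\to x$ uniformly. The quantity $e^{\Lambda_T}\mathbf 1_{E_j}$ is a nonnegative lower semicontinuous function of the path of $Z$. By Fatou's lemma, its expectation along $Z^x$ is lower semicontinuous in $x$.

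(b)$\Rightarrow$(c). By Lemma \ref{tubes}, the law of $S$ is the mixture of the laws $\WW(\,\cdot\,|\mathcal T_k)$ with weights $c_k\WW(\mathcal T_k)$. Let $l_k,r_k$ be the walls of $\mathcal T_k$, and let $u_k(t,x)$ be the probability that a Brownian motion started from $(t,x)$ stays between them until $T$. This function is positive and smooth on $\{0\le t\le T,\ l_k(t)<x<r_k(t)\}$. Indeed, if we prolong the walls slightly beyond $[0,T]$ and put $u_k=1$ for $t\ge T$, we get a solution of the backward heat equation on an open set.

Under $\WW(\,\cdot\,|\mathcal T_k)$ the process solves $dS=\partial_x\log u_k\,dt+dB$. Hence
$$\xi_t=\log\frac{S_t-l_k(t)}{r_k(t)-S_t}$$
solves on $[0,T]$ an SDE whose coefficients $a_k,\Sigma_k$ are smooth on $[0,T]\times\R$, and $S_t=g_k(t,\xi_t)$ with $g_k$ smooth. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$. For $X=(\xi,y)$, give $\xi$ the coefficients $\sum_k\chi(y-k)a_k$ and $\sum_k\chi(y-k)\Sigma_k$, let $dy=0$, and put $g=\sum_k\chi(y-k)g_k$. Start from $y=k$, with the corresponding value of $\xi_0$, with probability $c_k\WW(\mathcal T_k)$. This proves (c), which trivially implies (a).
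\fp

\section{Markovian representations for distributed delays}\label{delay.sec}

For equation \eqref{sdde} the density is continuous in a much weaker norm than the uniform one. This allows us to replace tubes by quadratic potentials. We can then treat a nonconstant volatility and, when $\sigma\equiv1$, obtain elliptic or stationary representations.

\subsection{Preliminaries}

\begin{lemma}\label{gauss}
Let $H$ be a separable Hilbert space, $H_0$ a dense subspace and $m$ a finite Borel measure on $H$. Let $f\in L^1(m)$ be continuous, with $\inf f>0$. For every $\varepsilon>0$ there is a finite sum
$$\Psi(x)=\sum_kc_k\,e^{-N_k\|x-\gamma_k\|^2},\qquad c_k,N_k>0,\quad\gamma_k\in H_0,$$
such that $\inf(f-\Psi)>0$ and $\int(f-\Psi)\,dm<\varepsilon$. Consequently $f$ is $m$-almost everywhere the sum of a series of such terms.
\end{lemma}

\pf
By monotone approximation we may assume that $f$ is bounded and $L$-Lipschitz. Take $\eta>0$ with $4\eta<\inf f$, and put $f_0=f-4\eta$. Let $\Pi_d$ be the projection on the first $d$ vectors of an orthonormal basis contained in $H_0$. Choose $N$ such that $Lre^{-Nr^2}\le\eta$ for all $r\ge0$. Then
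$$f_d(x):=f_0(\Pi_dx)\,e^{-N\|x-\Pi_dx\|^2}\le f_0(x)+\eta ,$$
and $f_d\to f_0$ pointwise. Given $d$, choose $N'>N$ so large that the convolution $\tilde f$ of $f_0|_{\Pi_dH}$ with $(N'/\pi)^{d/2}e^{-N'|\cdot|^2}$ is within $\eta$ of $f_0$ on $\Pi_dH$. For $d'>d$ put
$$G(x)=\tilde f(\Pi_dx)\exp\big(-N\|\Pi_{d'}x-\Pi_dx\|^2-N'\|x-\Pi_{d'}x\|^2\big).$$
Then $G\le f_d+\eta$, and the limit of $G$ as $d'\to\infty$ is at least $f_d-\eta$.

Since $e^{-Ny^2}$ is the convolution of $e^{-N'y^2}$ with a positive Gaussian function, we have
$$G(x)=\int_{\Pi_{d'}H}e^{-N'\|x-\gamma\|^2}w(\gamma)\,d\gamma$$
with $w$ continuous and positive. Restrict the integral to a cube and let $\Psi$ be a Riemann sum within $\eta$ of the result. This can be done uniformly in $x$, because $e^{-N'\|x-\gamma\|^2}$ is Lipschitz in $\gamma$ uniformly in $x$. Then $\Psi\le f-\eta$. If $d$, then $d'$, and then the cube are large enough, dominated convergence gives $\int(f-\Psi)\,dm\le7\eta\,m(H)$. The last assertion follows by applying the first to $f-\Psi$ and iterating.
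\fp

Next we compute the density. Let $\Q$ be the law on $\Omega_T$ of the solution of \eqref{sdde} with $b$ replaced by zero. Put
$$\theta(x,y,z)=\frac{b(x,y)}{\sigma(x,z)^2},\qquad F(x,y,z)=\int_0^x\theta(x',y,z)\,dx' .$$
By Girsanov's theorem, the law of $S$ is $e^\Phi\Q$ with $\Phi=\int\theta\,dS-\frac12\int\theta^2\sigma^2dt$, where functions are evaluated at $(S_t,A^\alpha_t,A^\beta_t)$. Extend $\kappa\in\{\alpha,\beta\}$ by zero to the negative half-line. Then $A^\kappa$ is absolutely continuous, with derivative $\dot A^\kappa_t=\int S_{t-u}\,d\kappa(u)$. It\^o's formula for $F$ gives
\begin{equation}\label{Phi}
\begin{split}
\Phi&=F(S_T,A_T^\alpha,A_T^\beta)-F(s_0,A_0^\alpha,A_0^\beta)-\int_0^TU_t\,dt,\\
U&=F_y\dot A^\alpha+F_z\dot A^\beta+\tfrac12(\theta_x+\theta^2)\sigma^2 .
\end{split}
\end{equation}
Regard $(S|_{(0,T)},S_T)$ as an element of $H=L^2(0,T)\times\R$. The maps $S\mapsto A^\kappa\in C([0,T])$ and $S\mapsto\dot A^\kappa\in L^2(0,T)$ are affine and continuous on $H$. By Assumption \ref{ass}, $\theta$ has bounded gradient, so that $|F_y|+|F_z|\le C|x|$. Consequently
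\begin{equation}\label{growth}
\Phi\text{ is continuous on }H,\qquad|\Phi(x)|\le N_0(1+\|x\|^2)\quad\text{for some }N_0>0 .
\end{equation}

The lower bounds on the dimension come from the following proposition.

\begin{proposition}\label{rank}
Consider a representation of dimension $n$ of the solution of \eqref{sdde} on $[0,T]$. Let $\mathcal K\subset L^1(\R^+)$ be finite. Suppose that for each $\kappa\in\mathcal K$ there are $C^1$ functions $H_\kappa,G_\kappa$, with $\partial_2G_\kappa\not\equiv0$, such that almost surely
\begin{equation}\label{ident}
H_\kappa(t,X_t)=G_\kappa(S_t,A^\kappa_t),\qquad 0\le t\le T .
\end{equation}
Then there is a nonzero polynomial $p$ of degree at most $n-1$ such that $p(d/du)\kappa=0$ on $(0,T)$ for all $\kappa\in\mathcal K$.
\end{proposition}

\pf
Fix $\tau\in(0,T)$, and let $E\subset L^1(0,\tau)$ be spanned by the functions $\kappa(t-\cdot)$ with $\kappa\in\mathcal K$ and $\tau<t<T$.

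\emph{Step 1: $\dim E\le n-1$.} Let $\kappa_i(t_i-\cdot)$, $i\le d$, be linearly independent. Translation is continuous in $L^1$, so we may take the $t_i$ distinct. Choose $\varphi_j\in C_c^\infty(0,\tau)$ with $\int\kappa_i(t_i-s)\varphi_j(s)\,ds=\delta_{ij}$. Let $\mathcal O\subset\Omega_T$ be the open set of paths for which $\partial_2G_{\kappa_i}(S_{t_i},A^{\kappa_i}_{t_i})\neq0$ for all $i$. It is nonempty: we can first prescribe the values at the $t_i$, and then adjust the averages by adding a combination of the $\varphi_j$. Hence $S\in\mathcal O$ with positive probability.

Conditioning on $X_0$, we find a starting point $x_0$ for which \eqref{ident} holds almost surely, and an open ball such that, with positive probability, $X$ stays in the ball and $S\in\mathcal O$. Cut the coefficients off outside the ball. By the support theorem \cite{SV}, the support of the resulting diffusion is the closure of the set of solutions of
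\begin{equation}\label{control}
\dot x=\bar a(t,x)+\Sigma(t,x)v(t),\qquad x(0)=x_0,
\end{equation}
where $\bar a$ is the Stratonovich drift and $v$ is continuous. Thus every solution of \eqref{control} which stays in the ball satisfies \eqref{ident}, and one such solution $\bar x$, with control $\bar v$, has $\bar s=g(\cdot,\bar x)\in\mathcal O$. The identity $|e(t,X_t)|=\sigma(S_t,A^\beta_t)$ passes to these solutions for the same reason. So $e\ne0$ and $\nabla g\neq0$ along $\bar x$.

For $z\in\R^d$ near zero, solve \eqref{control} with the feedback
$$v=\bar v+\frac{e}{|e|^2}\Big(\dot{\bar s}+\sum_jz_j\dot\varphi_j-\partial_tg-\nabla g\cdot(\bar a+\Sigma\bar v)\Big).$$
The solution $x^z$ exists on $[0,T]$, stays in the ball and is $C^1$ in $z$. It satisfies $x^0=\bar x$ and $g(\cdot,x^z)=\bar s+\sum_jz_j\varphi_j$. On $[\tau,T]$ its equation does not involve $z$. Therefore the map
$$z\longmapsto\big(H_{\kappa_i}(t_i,x^z(t_i))\big)_{i\le d}$$
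is a $C^1$ function of $x^z(\tau)$, which lies on the hypersurface $g(\tau,\cdot)=\bar s(\tau)$. So its differential at zero has rank at most $n-1$. By \eqref{ident}, this differential is diagonal with nonzero diagonal entries. Hence $d\le n-1$.

\emph{Step 2.} For $\psi\in C_c^\infty(\tau,T)$ and $\kappa\in\mathcal K$, the function $\kappa_\psi(s)=\int\kappa(u)\psi(u+s)\,du$ belongs to $E$, and $(\kappa_\psi)'=\kappa_{\psi'}$. These functions span a subspace of $E$ which is invariant under differentiation. If $p_0$ is the characteristic polynomial of differentiation on this subspace, then $p_0(-d/du)\kappa=0$ on $(\tau-s,T-s)$ for each $s\in(0,\tau)$. These intervals cover $(0,T)$.
\fp

\subsection{Representations on a bounded interval}

\begin{theorem}\label{class}
Let $S$ solve \eqref{sdde} under Assumption \ref{ass}.
\begin{itemize}
\item[(i)] $S$ has a representation on every interval $[0,T]$ if and only if $\ord(\beta)<\infty$. In this case dimension $\ord(\beta)+2$ suffices. If $\sigma\equiv1$, then on $[0,T]$ the process $S$ has the law of the first coordinate of a solution of
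$$dX_t=\nabla\log u(t,X_t)\,dt+dB_t\qquad\text{in }\R^2,$$
with random $X_0$, where $u$ is smooth and positive on $[0,T]\times\R^2$.
\item[(ii)] $S$ has a non-anticipative representation on every interval $[0,T]$ if and only if $\ord(\alpha,\beta)<\infty$. In this case the least possible dimension is $\ord(\alpha,\beta)+1$.
\end{itemize}
\end{theorem}

\pf
Every representation satisfies $|e(t,X_t)|^2=\sigma(S_t,A^\beta_t)^2$, and a non-anticipative one also satisfies $h(t,X_t)=b(S_t,A^\alpha_t)$. An exponential polynomial is determined by its restriction to any interval. So Proposition \ref{rank} gives the necessity in (i) and (ii), and the lower bound in (ii). The rest of (ii) is the construction \eqref{lift}.

Suppose now that $\ord(\beta)<\infty$. By \eqref{growth}, the law of $S$ is $fm$, where
$$f=e^{\Phi+N_0\|\cdot\|^2},\qquad m=e^{-N_0\|\cdot\|^2}\Q ,$$
and $f$ is continuous on $H$ with $\inf f>0$. We use Lemma \ref{gauss} with $H_0=C^\infty([0,T])\times\R$, and we write $(x,\bar x)$ for the two components of an element of $H$.

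We shall choose a sequence of terms $(c_k,N_k,\gamma_k,\bar\gamma_k)$. To each we attach an interval $I_k$ with centre $y_k$, and a function $\chi_k\in C_c^\infty(\R;[0,1])$ equal to one on $I_k$. The $\chi_k$ have disjoint supports, which go to $+\infty$, and their derivatives of each order are bounded uniformly in $k$. We also require
\begin{equation}\label{far}
y\ge N_k\big(1+|\bar\gamma_k|+\|\gamma_k\|_{C^k}\big)^2\quad\text{on the support of }\chi_k .
\end{equation}
For a continuous path $Y$ put
$$\mathcal E(x,\bar x,Y)=\exp\Big(-\sum_kN_k\Big[\int_0^T\chi_k(Y_t)(x(t)-\gamma_k(t))^2dt+\chi_k(Y_T)(\bar x-\bar\gamma_k)^2\Big]\Big),$$
and let $G(x,\bar x)=\sum_kc_k\,\E[\mathcal E(x,\bar x,y_k+B)]$, where $B$ is a scalar Brownian motion. Note that $0<\mathcal E\le1$, and that $\mathcal E$ is the $k$-th Gaussian function of Lemma \ref{gauss} when $Y$ stays in $I_k$. We claim that the choices can be made so that $G=f$ $m$-almost everywhere.

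We add finitely many terms at each step. Let $G_j$ be defined like $G$, using only the terms of the first $j$ steps, both in the sum and in $\mathcal E$. It is bounded and continuous, and $G_0=0$. Suppose that $\inf(f-G_j)>0$. Lemma \ref{gauss} gives $\Psi$ and $\eta_j\in(0,2^{-j})$ with
$$f-G_j-\Psi\ge3\eta_j,\qquad\int(f-G_j-\Psi)\,dm<2^{-j}.$$
Choose a level $\ell_j$ to the right of all the supports used so far, such that
$$\sum_{k\text{ old}}c_k\,\PP(y_k+B\text{ reaches }\ell_j\text{ before }T)<\eta_j .$$
Add the terms of $\Psi$, with supports to the right of $\ell_j$, subject to \eqref{far}, and with intervals so long that
$$\sum_{k\text{ new}}c_k\,\PP(y_k+B\text{ leaves }I_k\text{ before }T)<\eta_j .$$
Then $|G_{j+1}-G_j-\Psi|\le2\eta_j$. So $f-G_{j+1}\ge\eta_j$, the induction continues, and $G_j\to f$ in $L^1(m)$. All later supports lie to the right of $\ell_j$, so the part of the series $G$ which comes from the first $j$ steps is within $\eta_j$ of $G_j$. Thus $G_j\to G$ pointwise, and the claim follows.

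Let $R$ be the process \eqref{lift} associated with $\beta$. Consider the diffusion $\xi=(S,R,Y)$, where $S$ solves \eqref{sdde} with zero drift and $Y$ is an independent Brownian motion. All derivatives of its coefficients are bounded. Define
\begin{align*}
V(t,x,y)&=N_0x^2+\sum_kN_k\chi_k(y)(x-\gamma_k(t))^2,\\
\bar V(x,y)&=N_0x^2+\sum_kN_k\chi_k(y)(x-\bar\gamma_k)^2,\\
u(t,\xi)&=\E_{t,\xi}\exp\Big(-\int_t^TV(s,S_s,Y_s)\,ds-\bar V(S_T,Y_T)\Big).
\end{align*}
The functions $V,\bar V$ are nonnegative, and by \eqref{far} all their derivatives have polynomial growth. Differentiation under the expectation and Kolmogorov's equation \cite[Ch.\,2]{Krylov} show that $u$ is smooth. It is clearly positive.

Start $\xi$ from the measure $\sum_kc_k\delta_{\xi_k}$, where $\xi_k=(s_0,R_0,y_k)$, and weight its paths by $\exp(-\int_0^TV-\bar V)$. The marginal of $S$ under the resulting measure is $Gm=fm$, which is the law of the solution of \eqref{sdde}. In particular this measure is a probability. By Doob's transform, it is the law of the diffusion with initial distribution $\sum_kc_ku(0,\xi_k)\delta_{\xi_k}$ obtained by adding $(\sigma^2\partial_x\log u,\,0,\,\partial_y\log u)$ to the drift of $\xi$. This proves (i).
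\fp

\subsection{Stationary representations}\label{stat.sec}

For a bounded delay we can remove both the horizon and the time dependence of the coefficients. By a stationary solution we mean a stationary process $(S_t)_{t\in\R}$ which solves \eqref{sdde} on $\R$, the increments of $W$ after any time being independent of the past of $S$.

\begin{theorem}\label{stat}
Let Assumption \ref{ass} hold, with $\sigma\equiv1$ and $\alpha$ compactly supported. Every stationary solution of \eqref{sdde} has the law of the first coordinate of a stationary solution of an autonomous equation
$$dX_t=a(X_t)\,dt+(1,0,\dots,0)^\top dB_t\qquad\text{in }\R^{10},$$
where $a$ is smooth and $B$ is a scalar Brownian motion.
\end{theorem}

\pf
\emph{Step 1: labels.} Let $\alpha$ vanish beyond $\delta$. Take $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\chi=1$ on $[-\delta,1]$. With $U$ as in \eqref{Phi}, the functional $J=\int_0^1U_t\,dt$ is continuous and of quadratic growth on $L^2(\chi\,dt)$. Apply Lemma \ref{gauss} in this space to $f=e^{-J+N_0\|\cdot\|^2}$, for large $N_0$, with $m$ equal to the law of $S$ divided by $f$. We get, almost surely,
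$$e^{-J(S)}=\sum_{k\ge1}\psi_k(S),\qquad\psi_k(x)=c_k\,e^{-N_0\|x\|^2-N_k\|x-\gamma_k\|^2},$$
with smooth $\gamma_k$. Write $S^i=S_{i+\cdot}$. Conditionally on $S$, draw independent labels $K=(K_i)_{i\in\mathbb Z}$ with
$$\PP(K_i=k\,|\,S)=\psi_k(S^i)\,e^{J(S^i)} .$$

Fix integers $M_0<M$, and apply \eqref{Phi} on $[M_0,M']$ for large integers $M'$. Its boundary terms do not depend on the path in $(M_0,M)$. Hence, given $S$ outside $(M_0,M)$, the path inside is a Brownian bridge weighted by $\prod_ie^{-J(S^i)}$. Here the product runs over the finitely many $i$ for which $\chi(\cdot-i)$ does not vanish identically on $[M_0,M]$. By Bayes' formula, conditioning also on $K$ replaces this weight by $\prod_i\psi_{K_i}(S^i)$. The latter is proportional to $\exp(-\int_{M_0}^M(\frac12q_tS_t^2-l_tS_t)\,dt)$, where
\begin{equation}\label{ql}
q_t=2\sum_{i\in\mathbb Z}(N_0+N_{K_i})\chi(t-i),\qquad l_t=2\sum_{i\in\mathbb Z}N_{K_i}(\chi\gamma_{K_i})(t-i).
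\end{equation}

\emph{Step 2: the conditional dynamics.} The Feynman--Kac kernel of this quadratic potential, from $(t,x)$ to $(M,S_M)$, is proportional in $x$ to $\exp(-\frac12p^M_tx^2+r^M_tx)$. The pair $(p^M,r^M)$ depends only on $(K,S_M)$, and it solves on $(-\infty,M)$ the equations
\begin{equation}\label{ric}
\dot p=p^2-q,\qquad\dot r=pr-l .
\end{equation}
Moreover $p^M>0$, and $p^M_t\to\infty$ as $t\uparrow M$. The weighted bridge satisfies
\begin{equation}\label{bridge}
dS_t=(r^M_t-p^M_tS_t)\,dt+dB^M_t,\qquad t<M,
\end{equation}
where $B^M$ has Brownian increments in the filtration $\mathcal G^M_t=\sigma(K,S|_{(-\infty,t]},S|_{[M,\infty)})$.

By comparison, $p^M$ decreases with $M$. So it converges locally uniformly to a solution $p$ of its equation on $\R$. By \eqref{ric} and \eqref{bridge}, the law of $S_1$ given $\mathcal G_0^M$ is Gaussian, with a mean of the form $\lambda_M+\mu_Mr^M_0$. Here $\lambda_M$ converges, and $\mu_M$ converges to a positive limit. The $\sigma$-fields $\mathcal G^M_0$ decrease, so by the reverse martingale theorem these Gaussian laws converge weakly, almost surely. Their means therefore converge, and so does $r_0^M$.

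Thus $(p^M,r^M)$ converges locally uniformly to a solution $(p,r)$ of \eqref{ric} on $\R$. It is measurable with respect to $\mathcal G_t=\bigcap_M\mathcal G^M_t$ for every $t$. Passing to the limit in \eqref{bridge}, we get
\begin{equation}\label{OU}
dS_t=(r_t-p_tS_t)\,dt+dB_t ,
\end{equation}
where $B$ has Brownian increments in the filtration $(\mathcal G_t)$. The construction commutes with integer shifts of time.

\emph{Step 3: a smooth flow which carries the labels.} We use the natural extension of the Gauss map. Define the continued fractions $y_i=[0;K_i,K_{i+1},\dots]$ and $z_i=[0;K_{i-1},K_{i-2},\dots]$. Then $K_i=\lfloor1/y_i\rfloor$ and $(y_{i+1},z_{i+1})=\Gamma(y_i,z_i)$, where
$$\Gamma(y,z)=\Big(\frac1y-\Big\lfloor\frac1y\Big\rfloor,\ \frac1{\lfloor1/y\rfloor+z}\Big).$$
This is a diffeomorphism between the open subsets $D=\{1/y\notin\mathbb N\}$ and $D'=\{1/z\notin\mathbb N\}$ of $(0,1)^2$. Add the faces $D\times\{1\}$ and $D'\times\{0\}$ to the open cube $(0,1)^3$, and glue them by $\Gamma$. The result is a smooth three-dimensional manifold, on which the unit vector field in the third direction is smooth. The process $Y_t=(y_{\lfloor t\rfloor},z_{\lfloor t\rfloor},t-\lfloor t\rfloor)$ is an integral curve of this field.

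Choose $L$ so that $\chi$ is supported in $(-L+2,L-2)$. Let $\mathcal M$ be the open set of points whose integral curve is defined on $[-L,L]$. The process $Y$ stays in $\mathcal M$. Along the curve issued from a point of $\mathcal M$, consider the crossings of the glued faces at times in $(-L+2,L-2)$. Their times depend smoothly on the point, and the labels $\lfloor1/y\rfloor$ read just after them are locally constant. By \eqref{ql}, $q_t$ and $l_t$ are therefore smooth functions of $Y_t$.

By Whitney's theorem, $\mathcal M$ embeds as a closed submanifold of $\R^7$. The vector field and these two functions then extend smoothly to $\R^7$. By \eqref{ric} and \eqref{OU}, $X=(S,p,r,Y)$ solves an equation of the required form, and its law is invariant under integer shifts. Shifting time by an independent variable, uniform on $[0,1]$, makes $X$ stationary and does not change the law of $S$.
\fp

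\begin{remark}
The characteristic function $z+2-(1-e^{-z})/z$ of the equation
$$dS_t=\Big(-2S_t+\int_{t-1}^tS_u\,du\Big)dt+dW_t$$
has no zero with $\operatorname{Re}z\ge0$. So the equation has a stationary Gaussian solution \cite{GK}. The reciprocal of its spectral density is proportional to $\omega^2+6-2\cos\omega+O(1/|\omega|)$, which is not rational. Thus rationality of the spectrum, which is necessary for a finite-dimensional linear realization, is not necessary for a smooth nonlinear one. We have not tried to lower the dimension ten.
\end{remark}

\section{Obstructions to representability}\label{obs.sec}

The first two results of this section use Theorem \ref{main} through the following test.

\begin{lemma}\label{test}
Let $S$ have a representation on $[0,T]$ and a law equivalent to $\WW$, and let $\rho$ be any version of its density. Let $\mathcal D$ be a countable set of Cameron--Martin paths. For almost every $x$ there is $\eta>0$ such that $\rho(x+\varphi)\ge\rho(x)/2$ for all $\varphi\in\mathcal D$ with $\|\varphi\|_\infty\le\eta$.
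\end{lemma}

\pf
Cameron--Martin shifts preserve null sets. So, for almost every $x$, we have $0<\rho(x)<\infty$, and $\rho$ agrees with its lower semicontinuous version at $x$ and at all the points $x+\varphi$.
\fp

\subsection{Point delays}

\begin{theorem}\label{point}
Let $b\in C^1(\R^2)$ have bounded gradient, with $\partial_2b\not\equiv0$, and let $0<\delta<T$. The solution of
$$dS_t=b(S_t,S_{t-\delta})\,dt+dW_t$$
with a bounded deterministic initial condition has no representation on $[0,T]$.
\end{theorem}

\pf
Choose $(x_0,y_0)$, constants $c,\varrho>0$ and a sign $\epsilon$ such that $\epsilon\,\partial_2b\ge c$ on the square with centre $(x_0,y_0)$ and half-side $3\varrho$. Let $I=[t_0,t_0+\ell]\subset(\delta,T)$ with $0<\ell<\delta$. With positive Wiener probability,
\begin{equation}\label{event}
|x(t)-x_0|<\varrho\quad\text{and}\quad|x(t-\delta)-y_0|<\varrho\qquad\text{for all }t\in I .
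\end{equation}
For rational $\eta\in(0,\varrho)$ and $\omega\in(2\pi/\ell)\mathbb N$, let $\varphi$ vanish outside $I\cup(I-\delta)$, and set
$$\varphi(t)=\epsilon\eta\sin\omega(t-t_0),\qquad\varphi(t-\delta)=\eta\big(1-\cos\omega(t-t_0)\big),\qquad t\in I .$$
Let $b^\varphi_t$ be the drift evaluated along $x+\varphi$. For almost every $x$,
$$\log\rho(x+\varphi)=\int_0^Tb^\varphi_t\,dx(t)-\frac12\int_0^T(b^\varphi_t)^2dt+\int_0^Tb^\varphi_t\,\dot\varphi(t)\,dt .$$
Divide by $\omega$ and let $\omega\to\infty$. The stochastic integral is bounded in $L^2(\WW)$ and $\sum\omega^{-2}<\infty$, so its contribution tends to zero almost surely. The second integral is bounded in $\omega$. The contribution of the third converges to its average over the phase $\vartheta$.

On $I-\delta$, only the first argument of $b$ oscillates. The integrand is then odd in $\vartheta$, and its average is zero. On $I$ the limit is
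$$\int_I\frac1{2\pi}\int_0^{2\pi}b\big(x(t)+\epsilon\eta\sin\vartheta,\ x(t-\delta)+\eta-\eta\cos\vartheta\big)\,\epsilon\eta\cos\vartheta\,d\vartheta\,dt .$$
Pairing $\vartheta$ with $\pi-\vartheta$ shows that this is at most $-c\eta^2\ell/2$ under \eqref{event}. So, on a set of positive measure and for every rational $\eta<\varrho$, we have $\rho(x+\varphi)\to0$ while $\|\varphi\|_\infty\le2\eta$. By Lemma \ref{test} there is no representation.
\fp

\subsection{Linear equations with a general delay measure}

Let $\mu$ be a finite signed measure on $[0,\infty)$, and consider
\begin{equation}\label{lin}
dS_t=(\mu*S)(t)\,dt+dW_t,\qquad S_t=0\text{ for }t\le0 .
\end{equation}
For compactly supported $\varphi\in H^1(\R)$, with $\hat\varphi(\omega)=\int e^{-i\omega t}\varphi(t)\,dt$, define
\begin{equation}\label{form}
\mathcal Q(\varphi)=\int(\mu*\varphi)\,\dot\varphi\,dt=\frac1{2\pi}\int \mathfrak m(\omega)|\hat\varphi(\omega)|^2d\omega,\qquad \mathfrak m(\omega)=-\omega\int\sin(\omega u)\,\mu(du).
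\end{equation}

\begin{theorem}\label{garding}
The solution of \eqref{lin} has a representation on every interval $[0,T]$ if and only if for every $T$ there is a constant $c_T$ such that
\begin{equation}\label{gard}
\mathcal Q(\varphi)\ge-c_T\int\varphi^2dt,\qquad\varphi\in C_c^\infty(0,T).
\end{equation}
In particular it has one if $\mathfrak m$ is bounded below.
\end{theorem}

\pf
The density is given by $\log\rho(x)=J(x)-\frac12\int_0^T(\mu*x)^2dt$, where $J(x)=\int_0^T(\mu*x)\,dx$.

\emph{Necessity.} We work on $[0,T+1]$. For $\varphi\in C_c^\infty(0,T+1)$, almost surely,
$$\log\rho(x+\varphi)+\log\rho(x-\varphi)-2\log\rho(x)=2\mathcal Q(\varphi)-\int_0^{T+1}(\mu*\varphi)^2dt .$$
Apply Lemma \ref{test} to a countable symmetric family which is $C^1$-dense in $C_c^\infty(0,T+1)$. By homogeneity, we obtain a constant $C$ such that
$$\mathcal Q(\varphi)\ge-C\|\varphi\|_\infty^2,\qquad\varphi\in C_c^\infty(0,T+1).$$
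Extend $\mathcal Q$ to complex functions by the Fourier formula in \eqref{form}. Since $\mathfrak m$ is even, $\mathcal Q(\varphi)=\mathcal Q(\operatorname{Re}\varphi)+\mathcal Q(\operatorname{Im}\varphi)$, so the bound persists with $2C$.

To pass from the uniform norm to the $L^2$ norm, take a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and put $\chi_j(t)=\chi(t)e^{2\pi ijt}$ for $j\in\mathbb Z$. By Parseval's identity, $\sum_j|\hat\chi_j|^2\equiv1$. Hence, for $\varphi\in C_c^\infty(0,T)$,
$$\mathcal Q(\varphi)=\sum_j\mathcal Q(\varphi*\chi_j)\ge-2C\sum_j\|a_j\|_\infty^2,\qquad a_j(t)=\int\varphi(s)\chi(t-s)e^{-2\pi ijs}ds .$$
Each $a_j$ is supported in $(0,T+1)$. Using Parseval's identity again,
$$\sum_j\|a_j\|^2_\infty\le(T+1)\sum_j\|\dot a_j\|_{L^2}^2=(T+1)\|\dot\chi\|_{L^2}^2\|\varphi\|_{L^2}^2 .$$
This proves \eqref{gard}.

\emph{Sufficiency.} By Theorem \ref{main} it is enough to find a lower semicontinuous version of $J$. Let $K(s,t)=\frac12\mu([0,|t-s|])$ on $[0,T]^2$. Then $J$ is the double Wiener integral $I_2(K)$, and
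$$\langle K\dot\varphi,\dot\varphi\rangle_{L^2(0,T)}=\int_0^T(\mu*\varphi)\,\dot\varphi\,dt\qquad\text{for }\varphi\in H^1(0,T),\ \varphi(0)=0 .$$
Extend such a $\varphi$ to a function $\bar\varphi$ which goes linearly to zero on $[T,T+1]$. By density, \eqref{gard} on $(0,T+1)$ applies to $\bar\varphi$. It gives $\langle K\dot\varphi,\dot\varphi\rangle+\mathcal R(\varphi)\ge0$, where
$$\mathcal R(\varphi)=c_{T+1}\int\bar\varphi^2dt-\varphi(T)\int_T^{T+1}(\mu*\bar\varphi)\,dt .$$
We can write $\mathcal R(\varphi)=\iint\varphi(s)\varphi(t)\,\nu(ds,dt)$ for a finite symmetric signed measure $\nu$ on $[0,T]^2$. So $\mathcal R$ is continuous on $\Omega_T$. With $K'(s,t)=\nu([s,T]\times[t,T])$, we have $\mathcal R(\varphi)=\langle K'\dot\varphi,\dot\varphi\rangle$, and $\mathcal R(x)=I_2(K')+\text{const}$ almost surely.

The kernel $L=K+K'$ is bounded and defines a nonnegative operator. Its compressions to spaces of step functions have trace at most $T\sup|L|$, so it is of trace class. Let $\lambda_j$ be its positive eigenvalues and $f_j$ corresponding orthonormal eigenfunctions. Almost surely,
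$$J(x)=\text{const}-\mathcal R(x)+\sum_j\lambda_j\Big(\int_0^Tf_j\,dx\Big)^2 .$$
The total variation of $L(\cdot,t)$ is bounded uniformly in $t$, so $f_j=\lambda_j^{-1}Lf_j$ has bounded variation. Integration by parts shows that $\int f_j\,dx$ is continuous on $\Omega_T$. The right-hand side is therefore lower semicontinuous.
\fp

\begin{remark}
Let $\mu(du)=\lambda u^{-\gamma}e^{-u}du$ with $0<\gamma<1$. Then $\mathfrak m(\omega)=-\lambda\,\Gamma(1-\gamma)\,\omega\operatorname{Im}(1-i\omega)^{\gamma-1}$. This is nonnegative if $\lambda\le0$. If $\lambda>0$, it tends to $-\infty$ as $|\omega|\to\infty$, and the functions $\varphi(t)\cos\omega t$ violate \eqref{gard}. So representations exist on all bounded intervals exactly when $\lambda\le0$.
\end{remark}

\subsection{Growth conditions}

The planar representation of Theorem \ref{class} has additive noise and a linear output. For a linear equation, the next theorem shows that it cannot in general also have both a Lipschitz drift and a light-tailed initial law.

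\begin{theorem}\label{tame}
In \eqref{sdde} let $b(x,y)=\lambda x+y$ and $\sigma\equiv1$. Suppose that $S$ has a representation on $[0,T]$ in which $\Sigma$ is constant, $a$ and $g$ are Lipschitz in the state uniformly in time, and $\E\exp(|X_0|^\varepsilon)<\infty$ for some $\varepsilon\in(0,1]$. Then $\alpha$ coincides almost everywhere on $(0,T)$ with an exponential polynomial.
\end{theorem}

\pf
The process $S$ is Gaussian. Fix $\tau\in(0,T)$. Let $\xi$ and $\zeta$ be centred $\R^d$-valued linear combinations of finitely many values of $S$, on $[0,\tau]$ and on $[\tau,T]$ respectively. Suppose that their cross-covariance is invertible. We claim that $d\le n(2+4/\varepsilon)$, where $n$ is the dimension of the representation.

Let $\phi(w)=e^{-|w|^2/2}$ and $k(u,v)=\E[\phi(u-\xi)\phi(v-\zeta)]$. This is a multiple of a nondegenerate Gaussian density with invertible cross-covariance. Hence
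$$k(u,v)=k_1(u)\,k_2(v)\,e^{-|u-Mv|^2/2}$$
with $k_1,k_2>0$ and $M$ invertible. By the Markov property, $k(u,v)=\E[\phi(u-\xi)K(X_\tau,v)]$. Here $K(x,v)=\E\,\phi(v-\zeta^x)$, and $\zeta^x$ is computed from the solution started at $(\tau,x)$. Since the noise is additive, $|\zeta^x-\zeta^{x'}|\le L|x-x'|$ for a constant $L$.

Let $r\ge1$. If $|w-w'|\le1/(2r^2)$, then $\phi(w)\le2\phi(w')+e^{-r^4/2}$, as one sees by distinguishing whether $|w|\le r^2$. Also $|X_\tau|\le C(1+|X_0|+\sup_{t\le\tau}|B_t|)$, so that $\PP(|X_\tau|>r^{4/\varepsilon})\le Ce^{-cr^4}$. Divide the ball of radius $r^{4/\varepsilon}$ into $N\le Cr^{n(2+4/\varepsilon)}$ cells $\Delta_j$ of diameter at most $1/(2Lr^2)$. Choose $x_j\in\Delta_j$ and set
$$\tilde k(u,v)=\sum_{j\le N}\E[\phi(u-\xi)\mathbf 1_{\Delta_j}(X_\tau)]\,K(x_j,v).$$
Then $k\le2\tilde k+Ce^{-cr^4}$ and $\tilde k\le2k+Ce^{-cr^4}$. When $|u|,|Mv|\le r$ we have $k\ge ce^{-Cr^2}$, and hence $k/3\le\tilde k\le3k$ if $r$ is large.

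Let $u$ and $Mv$ run through the points of the lattice $\ell\mathbb Z^d$ in the ball of radius $r$, where $\ell$ is such that $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-\ell^2|z|^2/2}<1/9$. The matrix $\tilde k/(k_1k_2)$ is strictly diagonally dominant, hence invertible, and its rank is at most $N$. So $cr^d\le N$ for all large $r$, which proves the claim.

Let $m_t=\E[S_t\,|\,S_s,\,s\le\tau]$ for $t\in[\tau,T]$. By the claim, the centred variables $m_t-\E m_t$ span a finite-dimensional space $\mathcal P$. Conditioning \eqref{sdde} gives
$$\dot m_t-\lambda m_t-\int_\tau^t\alpha(t-s)m_s\,ds=\int_0^\tau\alpha(t-s)S_s\,ds+\int_{-\infty}^0\alpha(t-s)s_1(s)\,ds .$$
So $\int_0^\tau\alpha(t-s)(S_s-\E S_s)\,ds\in\mathcal P$ for all $t\in(\tau,T)$. The law of $S$ has full support, so the map $f\mapsto\int_0^\tau f(s)(S_s-\E S_s)\,ds$ is injective on $L^1(0,\tau)$. The functions $\alpha(t-\cdot)$ therefore span a finite-dimensional space, and Step 2 of the proof of Proposition \ref{rank} applies.
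\fp

\section{Application to optimal stopping and control}\label{app.sec}

Let $S$ solve \eqref{sdde}, and let $X$ be a representation on $[0,T]$. Expectations of functionals of $S$ can be computed from $X$. A stopping problem for $S$ becomes a stopping problem for $X$ under partial observation. Dynamic programming in the state $X$ uses the filtration $\mathcal F^X$ instead of $\mathcal F^S$, so in general it only gives an upper bound for the optimal reward. The simplest stopping problems already detect the difference.

\begin{proposition}\label{stop}
A representation is non-anticipative if and only if, for all $0\le s<t\le T$, all $c\in\R$ and all bounded Borel $\phi$, the problem of choosing at time $s$ between the reward $c$ and the later reward $\phi(S_t)$ has the same value in both filtrations:
\begin{equation}\label{val}
\E\max\big(c,\E[\phi(S_t)|\mathcal F_s^X]\big)=\E\max\big(c,\E[\phi(S_t)|\mathcal F_s^S]\big).
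\end{equation}
\end{proposition}

\pf
Suppose that the representation is non-anticipative. Then $S_t$ is a function of $S|_{[0,s]}$ and of increments of $W$ which are independent of $\mathcal F^X_s$. So the two conditional expectations agree.

Conversely, \eqref{val} for all $c$ implies that the two conditional expectations have the same law. One is an orthogonal projection of the other, so they are equal. By truncation, $\E[S_t|\mathcal F^X_s]=\E[S_t|\mathcal F^S_s]$. Put $b_t=b(S_t,A_t^\alpha)$ and $N_t=S_t-\int_0^tb_r\,dr$. Then
$$\E[N_t-N_s|\mathcal F_s^X]=\E\Big[\int_s^t(b_r-b_s)\,dr\,\Big|\,\mathcal F^S_s\Big]-\E\Big[\int_s^t(b_r-b_s)\,dr\,\Big|\,\mathcal F^X_s\Big].$$
Since $r\mapsto b_r$ is continuous in $L^1$, the right-hand side is $o(t-s)$ in $L^1$, uniformly in $s$. Summing over fine partitions shows that $N$ is an $\mathcal F^X$-martingale. By \eqref{he}, this means that $h(t,X_t)=b_t$.
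\fp

Together with Theorem \ref{class}(ii), this settles the exact reduction of stopping problems under Assumption \ref{ass}. Representations which give the correct values on all horizons exist if and only if $\alpha$ and $\beta$ are exponential polynomials, and none has a smaller dimension than the one in \cite{FT}.

The same necessary condition applies to controlled equations. A representation which is driven by the original Brownian motion and is valid for all controls is non-anticipative for each constant control. So Proposition \ref{rank} applies whenever the coefficients, with the control frozen, satisfy Assumption \ref{ass}. If a further average $A^\gamma_t$ has to be a smooth function of the state, as for an option on a moving average, the same proposition shows that $\gamma$ must be an exponential polynomial too.

\end{document}
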